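\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Black-Box Reductions from Smoothed Online Learning\\ to Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online-to-batch conversion turns an online learner into a statistical learner. We prove a converse for every bounded loss: a problem is learnable from i.i.d.\ data if and only if it is learnable against smoothed adaptive adversaries, even when the base measure is unknown. We assume neither convexity nor uniform convergence. We then determine the cost of the conversion for proper learners with a known base measure on a finite outcome space of any size. If $k$ samples give excess risk $\epsilon$, then $\tilde O(k\ln(1/\sigma)/\epsilon)$ rounds give average regret $O(\epsilon)$ against $\sigma$-smooth adversaries. For polynomially small $\sigma$ this is optimal up to a factor $\ln^4(1/\epsilon)$. In particular, the statistical rate $k^{-1/2}$ corresponds in the worst case to regret $T^{2/3}$, and it does not imply regret $\sqrt T$ even when $\sigma=1/4$.
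\end{abstract}

\section{Online Learning from Statistical Learning}\label{sec:intro}

A learning problem consists of actions $W$, comparators $W_0\subseteq W$, outcomes $Z$, and a loss $\ell:W\times Z\to[0,1]$. We call it \emph{proper} if $W_0=W$, which is the general setting of learning studied in \cite{SSSS}. In the online version, the learner chooses $w_t$ and then sees $z_t$, for $T$ rounds. Its regret is
\[
R_T=\sum_{t=1}^T\ell(w_t,z_t)-\inf_{u\in W_0}\sum_{t=1}^T\ell(u,z_t)~.
\]
In the statistical version the outcomes are i.i.d. A \emph{$(k,\epsilon)$-learner} is a possibly randomized map $\A:Z^k\to W$ such that, for every distribution $p$ on $Z$,
\begin{equation}\label{eq:learner}
\E_{y\sim p^k}\,\E_{z\sim p}\,\ell(\A(y),z)\le \inf_{u\in W_0}\E_{z\sim p}\,\ell(u,z)+\epsilon~.
\end{equation}

Cutkosky and Orabona \cite{CO} showed that much of online learning can be built from black-box reductions. Their construction in a Banach space needs one input, an online algorithm for the unit ball. Such algorithms are tied to uniform convexity \cite{SST}, and there is no similar supply of base algorithms for general losses. This paper asks whether a statistical learner can serve as the base algorithm, and at what cost. Equivalently, we ask how large the gap between i.i.d.\ and adaptive data \cite{AABR} can be.

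The adversary must be restricted, because thresholds on $[0,1]$ are statistically learnable but force linear regret. The standard restriction is smoothness \cite{RST,HRS}. An adversary is \emph{$\sigma$-smooth} with \emph{base measure} $\mu$ if it draws each $z_t$ from a distribution $p_t\le\mu/\sigma$, where $\mu$ is a fixed distribution on $Z$. It may choose $p_t$ using all earlier outcomes and actions and its own randomness. The case $\sigma=1$ is i.i.d.\ data. On a finite $Z$, \emph{every} adversary is $1/|Z|$-smooth with respect to the uniform distribution.

The known results for this model concern classification and regression. For VC dimension $d$, the regret is $\tilde O(\sqrt{dT\ln(1/\sigma)})$ when $\mu$ is known \cite{HRS}, and \cite{BDGR} extends this to real-valued classes. For unknown $\mu$, well-specified regression is treated in \cite{BRS} and the agnostic case in \cite{Bl}, where the optimal regret for VC classes is $\tilde\Theta(\sqrt{dT/\sigma})$. These analyses use covering numbers or uniform convergence. Uniform convergence fails for many learnable problems, including stochastic convex optimization \cite{SSSS,BL}, and we know of no earlier result that covers all learnable problems.

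We give two reductions that use nothing about $\A$ except \eqref{eq:learner}. The first (Section~\ref{sec:unknown}) needs neither $\mu$ nor $\sigma$. It shows that \emph{statistical learnability and smoothed online learnability are equivalent for every learning problem}. The second (Section~\ref{sec:known}) applies to proper problems with known $\mu$ and $\sigma$. On any finite $Z$ it guarantees
\[
\E R_T\le 3\epsilon T+O\!\left(k\ln\tfrac T\sigma\,\ln^4\tfrac1\epsilon\right).
\]
This is new even for $\sigma=1/|Z|$, where the standard argument of running exponential weights over all outputs of $\A$ gives only $\epsilon T+\sqrt{Tk\ln|Z|}$. At the statistical rate $k^{-1/2}$, the regret improves from $T^{3/4}$ to $T^{2/3}$.

Section~\ref{sec:lower} shows that the second reduction is optimal. Thus the agreement between statistical and smoothed rates in classification does not extend to general losses. Section~\ref{sec:banach} finds the same gap between linear and convex losses in a single Banach space. Table~\ref{tab} summarizes the bounds.

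\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Setting & Upper bound & Lower bound\\
\hline
Rounds, unknown $\mu$ & $\tilde O(k/(\sigma\epsilon^4))$ & $\tilde\Omega(k/\sigma)$, from \cite{Bl}\\
Rounds, known $\mu$, proper & $\tilde O(k\ln(1/\sigma)/\epsilon)$ & $\Omega(k\ln(1/\sigma)/\epsilon)$ for $\sigma\le(4k)^{-4}$\\
Regret at rate $k^{-1/2}$, proper, $|Z|=\mathrm{poly}(T)$ & $\tilde O(T^{2/3})$ & $\Omega(T^{2/3})$\\
Regret at rate $k^{-1/2}$, proper, known $\mu$, $\sigma=1/4$ & $\tilde O(T^{2/3})$ & $\Omega(T^{4/7})$\\
\hline
\end{tabular}
\caption{Worst-case cost of the conversion. ``Rounds'' is the horizon needed for average regret $10\epsilon$ on problems that have a $(k,\epsilon)$-learner. The last three rows assume a finite $Z$.}\label{tab}
\end{table}

\textbf{Notation.} Throughout, $T\ge3$ and $0<\epsilon\le1/2$. We write $\ip px=\E_{z\sim p}\,x(z)$ and $x_\pm=\max(\pm x,0)$. For $y\in Z^k$, let $\ell_y(z)=\E\,\ell(\A(y),z)$, averaged over the randomness of $\A$. For a distribution $\lambda$ on $Z^k$, let $\ell_\lambda=\E_{y\sim\lambda}\ell_y$. For $I\in[T]^m$, let $z_I=(z_{I_1},\dots,z_{I_m})$. The set of distributions $p\le\mu/\sigma$ is $\Q_\sigma$. When $Z$ is infinite, we assume that the losses, the strategies and $R_T$ are measurable.

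\section{From Statistical Learners to Experts}\label{sec:tools}

Both reductions treat the outputs of $\A$ on different samples as experts, a device familiar from \cite{BPS,HKLM}. We need two facts about these experts. The first is that one mixture of them competes with a given comparator under many distributions at once. This use of the minimax theorem follows the compression scheme of \cite{MY}.

\begin{lemma}\label{lem:minimax}
Let $\A$ be a $(k,\epsilon)$-learner, and let $\mathcal P$ be a compact convex set of distributions on a finite subset of $Z$. Let $f$ be $\ell(u,\cdot)$ for some $u\in W_0$, or an average of such functions. Then there is $\lambda\in\conv\{p^k:p\in\mathcal P\}$ with $\ip p{\ell_\lambda-f}\le\epsilon$ for all $p\in\mathcal P$.
\end{lemma}
\begin{proof}
The payoff $\ip p{\ell_\lambda-f}$ is affine in each of $p$ and $\lambda$, which range over compact convex sets in finite dimension. By \eqref{eq:learner}, the reply $\lambda=p^k$ to $p$ has payoff at most $\epsilon$. Apply the minimax theorem.
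\end{proof}

The second fact is a version of the sample compression bound \cite{LW} for smoothed sequences. The compression set may be chosen after the whole sequence is seen.

\begin{lemma}\label{lem:compress}
Fix functions $h_{t,y}:Z\to[0,1]$, for $t\in[T]$ and $y\in Z^m$, such that $\sum_t\ip\mu{h_{t,y}}\le a$ for every $y$. Against any $\sigma$-smooth adversary,
\[
\E\max_{I\in[T]^m}\sum_{t=1}^Th_{t,z_I}(z_t)\le\frac{2a}\sigma+2m\ln\frac T\sigma~.
\]
\end{lemma}
\begin{proof}
Fix $I$. Consider the modified game in which $z_t$ is drawn independently from $\mu$ at the times appearing in $I$. The law of the real game has density at most $\sigma^{-m}$ with respect to the modified one. In the modified game we may draw $z_I=y$ in advance. Since $e^x\le1+2x$ on $[0,1]$, at every other time we have
\[
\E[e^{h_{t,y}(z_t)}\mid y,\text{ past}]\le\exp(2\ip\mu{h_{t,y}}/\sigma)~.
\]
The times in $I$ contribute at most $m$ to the sum. Hence, in the real game,
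$\E\exp(\sum_th_{t,z_I}(z_t))\le\sigma^{-m}e^{m+2a/\sigma}$. Sum over the $T^m$ choices of $I$, apply Jensen's inequality, and use $\ln(T/\sigma)\ge1$.
\end{proof}

\section{Reduction for Unknown Base Measures}\label{sec:unknown}

When $\mu$ is unknown, the only samples we can give to $\A$ are past outcomes. Algorithm~\ref{alg:unknown} aggregates all the experts obtained in this way. Lemma~\ref{lem:minimax} provides a mixture that is nearly as good as the comparator on every \emph{past} outcome. The difficulty is to extend this to future outcomes when the comparator class has no small cover.

Our solution is to compare the current mixture with the pointwise maximum of all \emph{later} mixtures. That maximum is good on the current outcomes, and it decreases with time. Its total decrease under $\mu$ is at most one, so a smooth adversary can rarely hit a point where it drops.

\begin{algorithm}[h]
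\caption{Experts Trained on the Past}\label{alg:unknown}
\begin{algorithmic}[1]
\REQUIRE A $(k,\epsilon)$-learner $\A$, horizon $T$
\STATE Set $r=\lceil\epsilon^{-2}\ln T\rceil$ and split the rounds into blocks of length $rk$
\STATE Play arbitrarily in the first block
\FOR{each later block, starting after round $t_0$}
\STATE Start exponential weights on the experts $I\in[t_0]^k$, where expert $I$ has loss $\ell_{z_I}(z_t)$
\STATE In each round of the block, draw $I$ from the current weights and play $\A(z_I)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
For every learning problem, every $\mu$, every $\sigma\in(0,1]$ and every $\sigma$-smooth adversary, Algorithm~\ref{alg:unknown} satisfies
\[
\E R_T\le5\epsilon T+\frac{16\,k\ln^2(T/\sigma)}{\sigma\epsilon^3}~.
\]
\end{theorem}
\begin{proof}
Let $n$ be the least multiple of $rk$ that is at least $rk\ln(T/\sigma)/\epsilon$. Then $n\le4k\ln^2(T/\sigma)/\epsilon^3$. Group the rounds into $S=\lceil T/n\rceil$ stages of length $n$, the last possibly shorter. Fix the realized outcomes and a comparator $u\in W_0$.

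For $s=2,\dots,S+1$, apply Lemma~\ref{lem:minimax} to all distributions on the outcomes of stages $1,\dots,s-1$. This gives $\lambda$ with $\ell_\lambda\le\ell(u,\cdot)+\epsilon$ at each of those outcomes. Average $\ell_y$ over $r$ independent draws $y\sim\lambda$. By Hoeffding's inequality, the average exceeds $\ell_\lambda+\epsilon$ at one of those outcomes with probability at most $Te^{-2r\epsilon^2}<1$. So there is an average $\phi_s$ of $r$ functions $\ell_{z_I}$, with all indices before stage $s$, such that
\begin{equation}\label{eq:dominate}
\phi_s(z_t)\le\ell(u,z_t)+2\epsilon\qquad\text{for all $t$ before stage $s$.}
\end{equation}
Set $\phi_1=1$ and $f_s=\max_{s'\ge s}\phi_{s'}$. For $t$ in stage $s$, put $h_t=f_s-f_{s+1}$. By \eqref{eq:dominate},
\[
\phi_s(z_t)\le f_{s+1}(z_t)+h_t(z_t)\le\ell(u,z_t)+2\epsilon+h_t(z_t)~.
\]

In each block of a stage $s\ge2$, the function $\phi_s$ is a mixture of the available experts. Exponential weights has regret at most $\sqrt{rk\cdot k\ln T/2}\le\epsilon rk$ in a block \cite{CL}. There are at most $T/(rk)$ such blocks. Therefore the regret against $u$, with each loss averaged over that round's random draw, is at most $3\epsilon T+\sum_th_t(z_t)$.

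The functions $h_t$ take values in $[0,1]$ and are given by a fixed formula in $m=Srk$ of the outcomes. Whatever those outcomes are, $\sum_t\ip\mu{h_t}\le n\sum_s\ip\mu{f_s-f_{s+1}}\le n$. The comparator affects only which $m$ indices are used, so Lemma~\ref{lem:compress} gives
\[
\E R_T\le3\epsilon T+\frac{2n}\sigma+2Srk\ln\frac T\sigma\le3\epsilon T+\frac{2n}\sigma+2\epsilon(T+n)\le5\epsilon T+\frac{4n}\sigma~.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:equiv}
For any learning problem, the following are equivalent.
\begin{enumerate}
\item For every $\epsilon>0$ there is a $(k,\epsilon)$-learner with $k$ finite.
\item There is an online algorithm, given only $T$, such that for each fixed $\sigma>0$ we have $\E R_T=o(T)$ uniformly over all base measures and all $\sigma$-smooth adversaries.
\end{enumerate}
\end{corollary}
\begin{proof}
Given 1, apply Theorem~\ref{thm:unknown} with $\epsilon\to0$ slowly enough that $k/\epsilon^3\le\sqrt T$ for large $T$. Given 2, take $\sigma=1$, run the algorithm on the sample, and output a uniformly random iterate.
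\end{proof}

Theorem~\ref{thm:unknown} transfers any statistical guarantee to smoothed data, including guarantees for convex optimization in any norm. It also allows adversarial labels. If the covariate is $\sigma$-smooth and the label lies in a finite set $Y$, then the pair is $\sigma/|Y|$-smooth. So partial concept classes of finite VC dimension \cite{AHHM} and adversarially robust classification with VC classes \cite{MHS} admit sublinear smoothed regret, although empirical risk minimization fails for both. The same holds for every learnable multiclass problem \cite{BCDMY} when the labels follow a fixed unknown conditional law. Some restriction on infinite label sets is necessary \cite{RaST}.

\section{An Optimal Reduction via Betting}\label{sec:known}

In this section the problem is proper, $\mu$ and $\sigma$ are known, and $Z$ is finite. No bound depends on $|Z|$. We may assume that $\mu$ has full support. Set
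\[
H=k\ln\tfrac T\sigma,\qquad J=\lceil\log_2\tfrac1\epsilon\rceil,\qquad \theta=\tfrac1{128J(J+1)},\qquad\eta_j=\theta2^{-j}~.
\]
Define $\Lambda(q)=\min_y\ip q{\ell_y}$ and the suboptimality $\Delta(q,\lambda)=\ip q{\ell_\lambda}-\Lambda(q)\in[0,1]$. It is convex in $q$ and affine in $\lambda$. We identify $y$ with the point mass at $y$.

Aggregating the experts directly costs $\sqrt{TH}$, and we want to pay only about $\epsilon T+H$. Chaining \cite{GG} could do this if we had coarser experts, but we have a learner at one accuracy only. We create coarser experts by \emph{diluting} its input. If all but a fraction $2^{-j}$ of the sample comes from a known reference distribution $\bar q$, then the output carries only about $2^{-j}H$ nats of information. Accordingly, for $\bar q\in\Q_\sigma$ define priors on $Z^k$ by
\[
P_j=\big((1-2^{-j})\bar q+2^{-j}\mu\big)^k,\qquad j=0,\dots,J~.
\]

\begin{lemma}\label{lem:parent}
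For each $1\le j\le J$ and $y\in Z^k$ there is a distribution $\pi_j(y)$ on $Z^k$ such that
\begin{enumerate}
\item[(i)] $\KL(\pi_j(y)\|P_j)\le2^{-j}H$;
\item[(ii)] $\Delta(\bar q,\pi_j(y))\le\Delta(\bar q,y)+\epsilon$;
\item[(iii)] $\ip q{(\ell_{\pi_j(y)}-\ell_y)_+}\le2^j(\Delta(\bar q,y)+\epsilon)$ for all $q\in\Q_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=2^{-j}$. Since the problem is proper, Lemma~\ref{lem:minimax} applies with $f=\ell_y$ and
$\mathcal P=\{(1-\tau)\bar q+\tau\nu:\nu\in\Q_{\sigma/2}\}$. Let $\pi_j(y)$ be the resulting mixture. By convexity of $\KL$, every $p\in\mathcal P$ has $\KL(p^k\|P_j)\le k\tau\ln(2/\sigma)$, and so does any mixture of such $p^k$. This proves (i). Taking $\nu=\bar q$ proves (ii).

For (iii), let $h=\ell_{\pi_j(y)}-\ell_y$ and $U=\{h>0\}$. Taking $\nu=q\one_U+(1-q(U))\bar q\in\Q_{\sigma/2}$ gives
\[
\epsilon\ge\tau\ip q{h_+}+(1-\tau q(U))\ip{\bar q}h\ge\tau\ip q{h_+}-\Delta(\bar q,y)~.\qedhere
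\]
\end{proof}

Define increments $x_{j,y}=\ell_y-\ell_{\pi_{j+1}(y)}$ for $j<J$, and $x_{J,y}=\ell_y$. Algorithm~\ref{alg:known} assigns a bettor to each increment and adds their stakes to form a vector $X_t\in\R^Z$. This vector need not be the loss of any action, so a saddle-point step converts it into one. That step is a one-sided form of the constraint reduction of \cite{CO}, and it is related to response-based approachability \cite{BS}. It also produces a fictitious forecast $q_t$ to which our action is a best response. The comparator's suboptimality under $q_t$ enters the regret with a negative sign, and pays for the term $\Delta(\bar q,y)$ in the next epoch.

\begin{algorithm}[h]
\caption{Betting on Diluted Experts}\label{alg:known}
\begin{algorithmic}[1]
\REQUIRE A $(k,\epsilon)$-learner $\A$, base measure $\mu$, smoothness $\sigma$, horizon $T$
\STATE {\bfseries Initialize:} $\bar q=\mu$
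\FOR{epochs $e=1,2,\dots$ of length $2^{e-1}\lceil\epsilon T\rceil$, until round $T$}
\STATE Build $P_j$ and $x_{j,y}$ from $\bar q$, and set $\mathrm{Wealth}_{j,y}=P_j(y)$ for $0\le j\le J$, $y\in Z^k$
\FOR{each round $t$ of the epoch}
\STATE For each $j$, let $\rho_{t,j}$ be the distribution on $Z^k$ proportional to $\mathrm{Wealth}_{j,\cdot}$
\STATE Set $X_t=\sum_{j=0}^J(1+2\eta_j)^{-1}\,\E_{y\sim\rho_{t,j}}x_{j,y}$
\STATE Find a saddle point $(a_t,q_t)$ of $\min_a\max_{q\in\Q_\sigma}\ip q{\ell_a-X_t}$, where $a$ is a distribution on $Z^k$
\STATE Draw $y\sim a_t$, play $\A(y)$, receive $z_t$
\STATE For all $j,y$, set $g_{t,j,y}=\ip{q_t}{x_{j,y}}-x_{j,y}(z_t)$ and multiply $\mathrm{Wealth}_{j,y}$ by $1+\eta_jg_{t,j,y}$
\ENDFOR
\STATE Set $\bar q$ to the average of $q_t$ over the epoch
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
For every proper problem with finite $Z$ and every $\sigma$-smooth adversary with base measure $\mu$, Algorithm~\ref{alg:known} satisfies
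\[
\E R_T\le3\epsilon T+128\big(1+\lceil\log_2\tfrac1\epsilon\rceil\big)^4\,k\ln\frac T\sigma~.
\]
\end{theorem}

The proof uses two more lemmas. The first is a form of the second-order bound for the Prod algorithm \cite{CMS}, and is proved in Appendix~\ref{app:bet}.

\begin{lemma}\label{lem:bet}
Let $P$ be a distribution on a finite set, $g_{t,y}\in[-2,2]$, $0<\eta\le1/4$, and $\rho_t(y)\propto P(y)\prod_{s<t}(1+\eta g_{s,y})$. For every distribution $\lambda$,
\[
\sum_t\E_{y\sim\lambda}g_{t,y}-\frac1{1+2\eta}\sum_t\E_{y\sim\rho_t}g_{t,y}\le\frac{\KL(\lambda\|P)}\eta+4\eta\sum_t\E_{y\sim\lambda}(g_{t,y})_+~.
\]
\end{lemma}

The second replaces the best action in hindsight by a mixture close to $P_0=\mu^k$.

\begin{lemma}\label{lem:top}
There is a distribution $\lambda_0$ on $Z^k$, depending on $z_1,\dots,z_T$, with $\KL(\lambda_0\|\mu^k)\le H$ and
\[
\E\sum_{t=1}^T\ell_{\lambda_0}(z_t)\le\E\inf_{u\in W}\sum_{t=1}^T\ell(u,z_t)+2\epsilon T+4H~.
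\]
\end{lemma}
\begin{proof}
For each $y$, let $\pi_0(y)$ be given by Lemma~\ref{lem:minimax} with $\mathcal P=\Q_{\sigma/T}$ and $f=\ell_y$. Then $\KL(\pi_0(y)\|\mu^k)\le H$. The set $U_y=\{\ell_{\pi_0(y)}>\ell_y+\epsilon\}$ has $\mu(U_y)<\sigma/T$, since otherwise $\mu(\cdot\mid U_y)$ would lie in $\mathcal P$ and contradict that lemma.

Applying \eqref{eq:learner} to the empirical distribution gives $I\in[T]^k$ with $\sum_t\ell_{z_I}(z_t)\le\inf_u\sum_t\ell(u,z_t)+\epsilon T$. Take $\lambda_0=\pi_0(z_I)$, so that $\ell_{\lambda_0}\le\ell_{z_I}+\epsilon+\one_{U_{z_I}}$. By Lemma~\ref{lem:compress} with $a=\sigma$, the indicators contribute at most $2+2H\le4H$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We bound the regret against $\lambda_0$. Fix an epoch, with length $n$ and reference $\bar q\in\Q_\sigma$. Until the last step, sums over $t$ range over this epoch. Define
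\[
\lambda_j=\E_{y\sim\lambda_{j-1}}\pi_j(y),\qquad G=\sum_t\Delta(q_t,\lambda_0),\qquad\beta=\Delta(\bar q,\lambda_0)+J\epsilon~.
\]
By convexity, $\KL(\lambda_j\|P_j)\le2^{-j}H$ for all $j$. By telescoping, $\ell_{\lambda_0}=\sum_{j=0}^J\E_{y\sim\lambda_j}x_{j,y}$.

\emph{Step 1: the saddle point.} Since $p_t\in\Q_\sigma$ and $a_t$ is a best response to $q_t$,
\[
\ip{p_t}{\ell_{a_t}-X_t}\le\ip{q_t}{\ell_{a_t}-X_t}=\Lambda(q_t)-\ip{q_t}{X_t}~.
\]
The quantities $a_t,q_t,X_t$ are determined before round $t$, so
$\E\,\ell(w_t,z_t)\le\E[\Lambda(q_t)-\ip{q_t}{X_t}+X_t(z_t)]$.
On the other hand, for every realization,
\[
\ell_{\lambda_0}(z_t)=\Lambda(q_t)+\Delta(q_t,\lambda_0)-\sum_j\E_{y\sim\lambda_j}g_{t,j,y}~.
\]
Subtract, and apply Lemma~\ref{lem:bet} at each level:
\begin{equation}\label{eq:epoch}
\E\sum_t\big(\ell(w_t,z_t)-\ell_{\lambda_0}(z_t)\big)\le-\E G+\sum_{j=0}^J\Big(\frac H\theta+4\eta_j\,\E V_j\Big),
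\qquad V_j=\sum_t\E_{y\sim\lambda_j}(g_{t,j,y})_+~.
\end{equation}

\emph{Step 2: the size of the increments.} We claim that
\begin{equation}\label{eq:V}
\E V_j\le\E G+2^{j+3}n\,\E\beta+H~.
\end{equation}
For $j=J$ this holds because $g_{t,J,y}\le1\le2^J\beta$. Let $j<J$, and put $\beta_{j,y}=2^{j+1}(\Delta(\bar q,y)+\epsilon)$. Parts (iii) and (ii) of Lemma~\ref{lem:parent} give, respectively,
\begin{equation}\label{eq:neg}
\ip q{(x_{j,y})_-}\le\beta_{j,y}\ \text{ for all }q\in\Q_\sigma,\qquad\E_{y\sim\lambda_j}\beta_{j,y}\le2^{j+1}\beta~.
\end{equation}
Since $x_+=x+x_-$, we have
\[
(g_{t,j,y})_+\le\ip{q_t}{x_{j,y}}+\ip{q_t}{(x_{j,y})_-}+(x_{j,y})_-(z_t)~.
\]
We average each term over $y\sim\lambda_j$. For the first, \eqref{eq:neg} at the levels $i<j$ gives
\[
\ip{q_t}{\ell_{\lambda_j}-\ell_{\lambda_{j+1}}}\le\Delta(q_t,\lambda_j)=\Delta(q_t,\lambda_0)-\sum_{i<j}\E_{y\sim\lambda_i}\ip{q_t}{x_{i,y}}\le\Delta(q_t,\lambda_0)+2^{j+1}\beta~.
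\]
The second is at most $2^{j+1}\beta$ by \eqref{eq:neg}.

The third needs care, because $\lambda_j$ depends on the outcomes. Put $F_y=\sum_t(x_{j,y})_-(z_t)-2n\beta_{j,y}$. Condition on the history before the epoch, which fixes $P_j$, $x_{j,y}$ and $\beta_{j,y}$. By \eqref{eq:neg} with $q=p_t$, and $e^x\le1+2x$ on $[0,1]$, the conditional expectation of $e^{F_y}$ is at most $1$ for each $y$. The Donsker--Varadhan inequality
\[
\E_{y\sim\lambda_j}F_y\le\KL(\lambda_j\|P_j)+\ln\E_{y\sim P_j}e^{F_y}
\]
holds for every realization, and its last term has nonpositive expectation by Jensen's inequality. So the third terms sum to at most $H+2^{j+2}n\,\E\beta$ in expectation. Adding the three bounds proves \eqref{eq:V}.

\emph{Step 3: summing over epochs.} By \eqref{eq:V} and the value of $\theta$, the right side of \eqref{eq:epoch} is at most
\begin{align*}
&\frac{(J+1)H}\theta+8\theta H+(8\theta-1)\E G+32\theta(J+1)n\,\E\beta\\
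&\qquad\le\big(128J(J+1)^2+1\big)H+\frac{\epsilon n}4+\E\Big[\frac n4\Delta(\bar q,\lambda_0)-\frac G2\Big]~.
\end{align*}
Each epoch is at most twice as long as the previous one. By convexity of $\Delta(\cdot,\lambda_0)$, the term $\frac n4\Delta(\bar q,\lambda_0)$ is therefore at most the previous epoch's $G/2$. In the first epoch it is at most $(\epsilon T+1)/4$. There are at most $J+1$ epochs. Together with Lemma~\ref{lem:top} and $H\ge1$, this gives
\[
\E R_T\le\tfrac52\epsilon T+\tfrac14+4H+(J+1)\big(128J(J+1)^2+1\big)H\le3\epsilon T+128(J+1)^4H~.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{thm:known} needs about $1/\epsilon$ times as many rounds as $\A$ needs samples. No such factor appears in binary classification \cite{HRS}. In this section we show that it is necessary in general, for all algorithms. We say that a problem \emph{has rate $C/\sqrt k$} if it has a $(k,C/\sqrt k)$-learner for every $k$.

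\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following hold. All the problems below are proper and finite, and the online algorithm may know $\mu$.
\begin{enumerate}
\item[(a)] Let $\epsilon\le c$, $\sigma\le(4k)^{-4}$ and $k\epsilon\ge C\ln(k\ln(1/\sigma))$. There is a problem with a $(k,\epsilon)$-learner on which a $\sigma$-smooth adversary forces $\E R_T\ge10\epsilon T$ for all $T\le c\,k\ln(1/\sigma)/\epsilon$.
\item[(b)] For every $T$ there is a problem with rate $C/\sqrt k$ and $|Z|\le CT^3$ on which an adversary forces $\E R_T\ge c\,T^{2/3}$.
\item[(c)] For every $T$ there is a problem with rate $C/\sqrt k$ on which a $\frac14$-smooth adversary forces $\E R_T\ge c\,T^{4/7}$.
\end{enumerate}
\end{theorem}

In the range of part (a), Theorem~\ref{thm:known} brings the average regret below $10\epsilon$ after $O(k\ln(1/\sigma)\ln^4(1/\epsilon)/\epsilon)$ rounds. The two bounds thus agree up to $O(\ln^4(1/\epsilon))$. Part (c) shows that no dependence on $\sigma$, however bad, can restore the statistical rate.

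All three parts use one construction. The learner is tested on the bits of a hidden string, block by block. Most outcomes are \emph{keys}, which carry a small loss and describe the earlier blocks. The learner may skip the tests on a block by naming two different explanations of the earlier blocks. With i.i.d.\ data, the keys either determine a prefix of the string or allow two explanations, so only one block has to be learned from tests. Online, there is a new such block in every stage.

Formally, let $\xi=(\xi_1,\dots,\xi_M)$ range over strings of $M$ blocks of $\kappa$ bits. An outcome is either a key or a test $(l,i,s)\in[M]\times[\kappa]\times\{0,1\}$. Each $\xi$ has a mismatch function $m_\xi:Z\to\{0,1\}$ that vanishes on tests. Fix $\gamma\in(0,1]$. The action \emph{abstain} has loss $\gamma$ on keys and $0$ on tests. The other actions are pairs $(\xi,\xi')$, with loss
\[
\tfrac\gamma2\big(m_\xi(z)+m_{\xi'}(z)\big)\ \text{ on a key }z,\qquad
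\one\{\xi_{<l}=\xi'_{<l}\text{ and }\xi_{l,i}\ne s\}\ \text{ on a test }(l,i,s)~.
\]
We say the keys have \emph{gap} $\delta>0$ if there is $a\in[0,1-\delta]$ with the following property. For every prefix $v$ of fewer than $M$ blocks, some distribution $Q_v$ on keys has $\ip{Q_v}{m_\xi}=a$ when $\xi$ extends $v$, and $\ip{Q_v}{m_\xi}\ge a+\delta$ otherwise.

\begin{lemma}\label{lem:easy}
If $\{m_\xi\}$ has VC dimension at most $d$, then the problem has rate $O\big(\gamma\sqrt d+\sqrt{\gamma(\kappa+\ln M)}\big)/\sqrt k$.
\end{lemma}
\begin{proof}
Let $h=\kappa+\ln M$. If $k\le h/\gamma$, abstain, which has risk at most $\gamma\le\sqrt{\gamma h/k}$. Otherwise $k\ge2$, and we split the sample into two halves.

Let $\hat m(\xi)$ be the mean of $m_\xi$ on the first half, and let $\hat\xi$ minimize it. For each $l$ and each block $u\ne\hat\xi_l$, let $\xi^{l,u}$ minimize $\hat m$ among strings beginning with $(\hat\xi_{<l},u)$. The \emph{candidates} are abstain, $(\hat\xi,\hat\xi)$, and all pairs $(\hat\xi,\xi^{l,u})$ and $(\xi^{l,u},\hat\xi)$. There are at most $2M2^\kappa+2$ of them. We output the candidate with the least loss on the second half.

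We claim that any pair $(\xi,\xi')$ can be changed into a candidate without increasing $\hat m(\xi)+\hat m(\xi')$ or the loss on any test. Call the \emph{commitment} of the pair the prefix of $\xi$ up to and including the first block where $\xi$ and $\xi'$ differ, or all of $\xi$ if they are equal. A test is lost exactly when it contradicts the commitment. There are two cases.
\begin{itemize}
\item If $\hat\xi$ extends the commitment, replace $\xi$ by $\hat\xi$. The commitment is unchanged.
\item Otherwise, replace $\xi'$ by $\hat\xi$. The new commitment is a prefix of the old one.
\end{itemize}
Now one member is $\hat\xi$. If the other is not, it begins with some $(\hat\xi_{<l},u)$ with $u\ne\hat\xi_l$. Replacing it by $\xi^{l,u}$ leaves the commitment unchanged. No replacement increased $\hat m$, which proves the claim.

The best candidate therefore has excess risk at most $2\gamma\sup_\xi|\hat m(\xi)-\ip p{m_\xi}|$ under the data distribution $p$. By the VC uniform deviation bound, this has expectation $O(\gamma\sqrt{d/k})$. Next, empirical risk minimization over $N$ actions with losses in $[0,1]$ and best risk $L^\star$ has expected excess risk $O(\sqrt{L^\star\ln N/k}+\ln N/k)$. See \cite{BBL} for both bounds. Here $L^\star\le\gamma$, $\ln N=O(h)$ and $h/k\le\gamma$, so the second step costs $O(\sqrt{\gamma h/k})$.
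\end{proof}

\begin{lemma}\label{lem:hard}
If the keys have gap $\delta$, then an adversary forces $\E R_T\ge\gamma\delta T/8$ for all $T\le M\lfloor\kappa/(\gamma\delta)\rfloor$.
\end{lemma}
\begin{proof}
Let $\zeta=\gamma\delta/2$ and draw $\xi^\star$ uniformly. Use $M$ stages of $\lfloor\kappa/(2\zeta)\rfloor$ rounds. In stage $l$, put $v=\xi^\star_{<l}$. With probability $\zeta$ the outcome is the test $(l,i,\xi^\star_{l,i})$ for a uniform $i$. Otherwise it is a key drawn from $Q_v$.

We compare with $(\xi^\star,\xi^\star)$, which passes every test and minimizes the expected key loss. Condition on $v$, the history and the current action. Let $U$ be the fraction of the bits of $\xi^\star_l$ not yet tested. These bits are still uniform. If the action is a pair of strings that both extend $v$, its expected test loss is at least $\zeta U/2$. Any other action has expected excess key loss at least $(1-\zeta)\gamma\delta/2\ge\zeta/2$. A stage contains at most $\kappa/2$ tests in expectation, so $\E U\ge1/2$. Each round thus adds at least $\zeta/4$ to the expected regret.
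\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b), take $\kappa=1$ and $M=Db$, where $2^b\ge2D$. Appendix~\ref{app:keys} constructs keys with gap $1/2$, VC dimension below $10D$, and $|Z|\le2^{4b}$. Lemma~\ref{lem:hard} gives $\E R_T\ge\gamma T/16$ for all $T\le Db/\gamma$.

(a) Take $\gamma=160\epsilon$, $b=\lfloor\frac14\log_2(1/\sigma)\rfloor$ and $D=\lfloor c'k\rfloor$ for a small constant $c'$. The hypotheses give $\gamma\le1$, $D\ge1$ and $2^b\ge2k\ge2D$. Since $|Z|\le1/\sigma$, the adversary is $\sigma$-smooth. The excess risk in Lemma~\ref{lem:easy} is $O(\epsilon\sqrt{c'}+\sqrt{\epsilon\ln(k\ln(1/\sigma))/k})$, which is at most $\epsilon$ for small $c'$ and large $C$.

(b) Take $D=\lceil T^{2/3}\rceil$, $b=\lceil\log_2(2D)\rceil$ and $\gamma=D^{-1/2}$. Then $T\le Db/\gamma$ and $|Z|\le(4D)^4$, and the rate in Lemma~\ref{lem:easy} is $O(1)/\sqrt k$.

(c) Take $M$ odd, $\kappa=M$ and $\gamma=1/M$. A key is a pair $(r,h)\in\F_2^{M\kappa}\times\F_2^M$. Padding prefixes with zeros, set $m_\xi(r,h)=1$ if $h_l\ne r\cdot\xi_{<l}$ for a majority of the indices $l$. For a prefix $v$ of $l-1$ blocks, let $Q_v$ be uniform subject to $h_l=r\cdot v$.

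Under $Q_v$ the $M$ mismatch bits are independent. All are fair, except that bit $l$ is zero when $\xi$ extends $v$. So $\ip{Q_v}{m_\xi}$ is $\frac12-\delta$ when $\xi$ extends $v$ and $\frac12$ otherwise, where
\[
\delta=2^{-M}\binom{M-1}{(M-1)/2}=\Theta(M^{-1/2})~.
\]
There are $2^{M^2}$ strings, so the VC dimension is at most $M^2$ and Lemma~\ref{lem:easy} gives rate $O(1)/\sqrt k$.

Let $\mu$ be the equal mixture of the uniform distributions on keys and on tests. The adversary of Lemma~\ref{lem:hard} has density at most $4$ on keys and at most $4M\zeta\le2$ on tests, so it is $\frac14$-smooth. It forces average regret $\Omega(M^{-3/2})$ for $\Theta(M^{7/2})$ rounds. Choose $M=\Theta(T^{2/7})$.
\end{proof}

\section{Convex and Linear Losses in Banach Spaces}\label{sec:banach}

The reductions of \cite{CO} begin by replacing each convex loss with a subgradient. Against unrestricted adversaries this loses nothing. It need not preserve smoothness, because a few convex functions can have many subgradients. The construction above shows that this is a real obstruction. In the next theorem, the adversary chooses each loss freely from a finite list known to the learner.

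\begin{theorem}\label{thm:banach}
There is a Banach space $B$ with the following properties.
\begin{enumerate}
\item[(a)] For every compact convex subset $W$ of the unit ball and every list of $m$ linear $1$-Lipschitz losses, some algorithm has regret $O(\sqrt{T\ln(2m)}\,\ln T)$.
\item[(b)] For every $T$ there are a compact convex subset $W$ of the unit ball and a list of $O(T)$ convex $1$-Lipschitz losses on which every algorithm has $\E R_T=\Omega((T/\ln T)^{2/3})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:banach}. Part (a) is the behavior expected from \cite{BDGR}, and we prove it for completeness. The new statement is (b).

\section{Conclusions}

A statistical learner is a sufficient base algorithm for smoothed online learning, for any bounded loss. For proper problems with a known base measure, the conversion multiplies the sample complexity by about $\ln(1/\sigma)/\epsilon$, and this factor is necessary when $\sigma$ is polynomially small.

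We have not determined the best power of $1/\epsilon$ for unknown base measures or for improper problems. For constant $\sigma$, the regret exponent at rate $k^{-1/2}$ lies between $4/7$ and $2/3$. Both reductions take time exponential in $k$. Efficient versions will need more structure, since even an optimization oracle does not yield efficient online learning in general \cite{HK}.

{\small
\begin{thebibliography}{99}
\bibitem{AABR} J.~Abernethy, A.~Agarwal, P.~Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BS} A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{JMLR}, 16, 2015.
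\bibitem{Bl} M.~Blanchard. Agnostic smoothed online learning. In \emph{STOC}, 2025.
\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.
\bibitem{BRS} A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. In \emph{COLT}, 2024.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.
\bibitem{BL} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
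\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.
\bibitem{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.
\bibitem{HKLM} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem{J64} R.~C. James. Weak compactness and reflexivity. \emph{Israel J. Math.}, 2, 1964.
\bibitem{J78} R.~C. James. Nonreflexive spaces of type 2. \emph{Israel J. Math.}, 30, 1978.
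\bibitem{LW} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{MHS} O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63, 2016.
\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries. In \emph{NIPS}, 2011.
\bibitem{RaST} V.~Raman, U.~Subedi, and A.~Tewari. Smoothed online classification can be harder than batch classification. In \emph{NeurIPS}, 2024.
\bibitem{Sch} L.~Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
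\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.
\end{thebibliography}
}

\appendix
\section*{Appendix}
The remaining proofs appear in the following order.
\begin{enumerate}
\item Section~\ref{app:bet} proves the betting inequality, Lemma~\ref{lem:bet}.
\item Section~\ref{app:keys} constructs the keys for parts (a) and (b) of Theorem~\ref{thm:lower}.
\item Section~\ref{app:banach} proves Theorem~\ref{thm:banach}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

The total wealth is $\mathrm{Wealth}=\E_{y\sim P}\prod_t(1+\eta g_{t,y})=\prod_t(1+\eta\,\E_{y\sim\rho_t}g_{t,y})$. By $\ln(1+x)\le x$ and the Donsker--Varadhan inequality,
\[
\eta\sum_t\E_{y\sim\rho_t}g_{t,y}\ge\ln\mathrm{Wealth}\ge\sum_t\E_{y\sim\lambda}\ln(1+\eta g_{t,y})-\KL(\lambda\|P)~.
\]
For $|g|\le2$ we have $|\eta g|\le1/2$ and $g^2\le2|g|=4g_+-2g$. Hence
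\[
\ln(1+\eta g)\ge\eta g-\eta^2g^2\ge\eta(1+2\eta)g-4\eta^2g_+~.
\]
Substitute this and divide by $\eta(1+2\eta)$.\qed

\section{Keys from Polynomials}\label{app:keys}

Let $\kappa=1$, $M=Db$ and $2^b\ge2D$. Identify $\{0,1\}^b$ with the field $\F$ of size $2^b$. Split a bit string $v$ of length less than $M$ into full words $v^{(1)},\dots,v^{(j)}\in\F$ and a remainder $\mathrm{rem}(v)$ of fewer than $b$ bits. For $r\in\F$ define
\[
K_r(v)=\Big(|v|,\ r,\ \sum_{i=1}^jv^{(i)}r^{i-1},\ \mathrm{rem}(v)\Big)~.
\]
The keys are all such tuples. There are at most $D2^{3b}$ keys and $2M$ tests, so $|Z|\le2D2^{3b}\le2^{4b}$. For a key $z$ whose first two entries are $l$ and $r$, set $m_\xi(z)=\one\{K_r(\xi_{\le l})\ne z\}$.

\emph{The gap.} Let $Q_v$ be the law of $K_r(v)$ for uniform $r$. If $\xi$ extends $v$, there is never a mismatch. Otherwise either the remainders differ, or the two polynomials differ and agree at fewer than $D\le|\F|/2$ points. So the keys have gap $1/2$, with $a=0$.

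\emph{The VC dimension.} Fix $10D$ keys. A string $\xi$ matches a key exactly when two conditions hold.

The first condition is an affine equation in the words of $\xi$, viewed as a point of $\F^D$. Among the equations that $\xi$ satisfies, at most $D$ suffice to define their common solution space. The satisfied equations are exactly those that hold on this whole space.

The second condition says that a specified word of $\xi$ begins with a specified string. For each of the $D$ words, the longest satisfied condition determines which of the others are satisfied.

So the set of matched keys is determined by two sets of at most $D$ keys each. The number of possibilities is at most $\big(\sum_{i\le D}\binom{10D}i\big)^2\le(10e)^{2D}<2^{10D}$. No $10D$ outcomes are shattered.

\section{Proof of Theorem~\ref{thm:banach}}\label{app:banach}

James \cite{J78} constructed a nonreflexive space of type 2, meaning that $\E\|\sum_i\pm x_i\|^2\le C\sum_i\|x_i\|^2$ for independent random signs. Let $X$ be its dual. Then $X$ is nonreflexive, and $X^\star$ has type 2 because type passes to the bidual. Let $B=X\oplus\ell_2$ with the maximum of the two norms. Its dual has type 2.

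\paragraph{Part (a).} Let $Z$ consist of the $m$ functionals and their negatives. Identify each $w\in W$ with its vector of values in $(\R^Z,\|\cdot\|_\infty)$. By symmetrization and type 2, the mean of $k$ samples from any distribution on $Z$ has expected error $O(k^{-1/2})$ in $B^\star$. So empirical risk minimization is a $(k,O(k^{-1/2}))$-learner.

Let $U_j\subseteq W$ be its set of outputs for $k=2^j$, so that $\ln|U_j|\le2^j\ln(2m)$. Lemma~\ref{lem:minimax} holds for any bounded loss. Since $Z=-Z$, it shows that every $w\in W$ is within distance $O(2^{-j/2})$ of some $\pi_j(w)\in\conv\,U_j$. Put $D_0=U_0$ and $D_j=\{u-\pi_{j-1}(u):u\in U_j\}$. With $N=\lceil\log_2T\rceil$, every $w\in W$ is within $O(T^{-1/2})$ of $\sum_{j\le N}\conv\,D_j$.

Run exponential weights on each $D_j$ and add the weighted means. For linear losses in the unit ball of $\ell_1(Z)$, level $j$ has regret $O(2^{-j/2}\sqrt{T2^j\ln(2m)})$. The total regret against any point of $W$ is therefore $O(\sqrt{T\ln(2m)}\ln T)$. Finally we use the constraint reduction of \cite[Section~4]{CO}. In a finite-dimensional normed space, it converts an algorithm for gradients in the dual unit ball into one that plays in a given closed convex set, and at most doubles the regret bound against each point of that set.

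\paragraph{Part (b).} We use two published facts.
\begin{itemize}
\item Since $X$ is nonreflexive, there are $x_i$ and $f_j$ in the unit balls of $X$ and $X^\star$ with $f_j(x_i)=\frac12\one\{j\le i\}$ for all $i,j\ge1$ \cite{J64}.
\item There is a fixed finite alphabet such that, for every $M$, the nonempty bit strings of length at most $M$ have a labeling $c$ with the following property \cite{Sch}. If $v,v'$ have length $l$ and first differ at position $l-r+1$, then $c(v_{\le j})\ne c(v'_{\le j})$ for at least $r/2$ of the last $r$ positions $j$.
\end{itemize}

Index $x_1,\dots,x_{2^M}$ by the strings $\xi\in\{0,1\}^M$ in lexicographic order. The extensions of a prefix $v$ form an interval. So half the difference of two of the $f_j$ is a functional $\phi_v$ of norm at most $1$ with $\phi_v(x_\xi)=\frac14\one\{\xi\text{ extends }v\}$. Using orthonormal vectors $e_{j,a}\in\ell_2$ indexed by positions and letters, define
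\[
y_\xi=M^{-1/2}\sum_{j=1}^Me_{j,c(\xi_{\le j})},\qquad W=\conv\{(x_\xi,y_\xi):\xi\in\{0,1\}^M\}~.
\]
The list consists of the zero function, the key losses $M^{-1/2}-\ip{e_{j,a}}y$, and the test losses $\max_{|v|=l-1}\phi_{(v,1-s)}(x)$ for $l\in[M]$ and $s\in\{0,1\}$. These $O(M)$ functions of $(x,y)$ are convex and $1$-Lipschitz, with values in $[0,1]$ on $W$.

Let $\zeta=1/(4\sqrt M(1+\ln M))$. Draw $\xi^\star$ uniformly and use $M$ stages of $\lfloor1/(2\zeta)\rfloor$ rounds. In stage $l$, with probability $\zeta$, play the test $(l,\xi^\star_l)$. Otherwise play the key $(j,c(\xi^\star_{\le j}))$, where $j<l$ has probability proportional to $1/(l-j)$. In stage $1$ the zero loss replaces the key. The point $(x_{\xi^\star},y_{\xi^\star})$ has zero loss in every round.

Write the learner's point as a convex combination of the $(x_\xi,y_\xi)$, and let $\alpha$ be the weight on extensions of $\xi^\star_{<l}$. For any other $\xi$ there is an $r$ such that its labels disagree with at least $r/2$ of the keys $j\in[l-r,l-1]$. Each of these keys has probability at least $1/(r(1+\ln M))$. So the expected loss from keys is at least $(1-\zeta)\,2\zeta(1-\alpha)\ge\zeta(1-\alpha)$.

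If no test has yet occurred in this stage, then $\xi^\star_l$ is uniform and the expected loss from tests is at least $\zeta\alpha/8$. This event has probability at least $1/2$, so each round costs at least $\zeta/16$ in expectation. The least $M$ with $M\lfloor1/(2\zeta)\rfloor\ge T$ is $\Theta((T/\ln T)^{2/3})$. For this $M$ we obtain $\E R_T\ge\zeta T/16=\Omega((T/\ln T)^{2/3})$.\qed

\end{document}
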